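# Generalized Gini Divergence Is the Only Regular Consistency Loss Robust to Symmetric Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized Jensen-Shannon (GJS) loss of Englesson and Azizpour handles noisy labels by making the predictions on several views of an image agree. Here, we ask which multi-view losses keep the decisions of their unconstrained risk minimizer under symmetric label noise. With one view, every calibrated loss does. With two or more views, under a smoothness and nondegeneracy condition, we show that only one family does. Up to a change of output coordinates, it is the GJS construction with the Gini index in place of Shannon entropy. Hence GJS is not robust at any noise rate, and neither is cross entropy with any regular consistency term. Furthermore, we find the exact breakdown point of GJS in the limit of many classes. Above it, noise can take the accuracy from 100% to nearly zero on a problem where cross entropy makes no error.

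## 1 Introduction

Englesson and Azizpour [1] proposed a loss that compares a label with the predictions on $M-1$ random views of an image. It splits into a supervised term and a consistency term, and it performs very well on noisy benchmarks. They prove exact robustness only in a limit where the consistency term vanishes, and they name the robustness of that term as the main gap in their theory. We ask a prior question: *which consistency losses can be robust at all?* Two observations motivate it.

Observation I: *With one view and an unrestricted model, symmetric noise does not change the decisions learned with a calibrated loss* [3, 4].

Observation II: *Noise shrinks the label-dependent part of a loss, but leaves its consistency term intact.*

Thus a consistency term puts at risk a property that even cross entropy (CE) has. The contributions of this work are:

- We show that near the largest noise rate, every regular multi-view loss reduces to label propagation. For GJS, the effective label weight is below $1/K$ with $K$ classes, however the loss is tuned.
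- We characterize the regular losses that are robust. Robustness at a single noise rate forces the loss to be quadratic in suitable coordinates.
- We determine, as $K\to\infty$, the noise rate at which GJS starts to misclassify unambiguous inputs. With label weight $1/2$, it is about 32% for $M=3$ and 17% for $M=4$.

## 2 Generalized Gini Divergence

We first fix the setting and define the losses. Then we identify their common high-noise limit and state the characterization. All proofs are in Appendix A.

### 2.1 Background & Motivation

**Classification from Views.** Let $\Delta$ be the simplex over $K\ge2$ classes, with vertices $e_y$ and center $u$. Let $\mathbb T=\{h\in\mathbb R^K:\sum_kh_k=0\}$. A *problem* consists of finitely many images $x$. Each has a probability $w_x>0$, a label distribution $q_x\in\Delta$, and an augmentation distribution $\mathcal A_x$ on a finite set of views. Different images may produce the same view, and every view has positive probability.

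Fix $m=M-1\ge2$. Draw $X\sim w$ and then, independently, $Y\sim q_X$ and $V_1,\dots,V_m\sim\mathcal A_X$. The risk of a predictor $f$ is
$$R(f)=\mathbb E\,\mathcal L\big(Y,f(V_1),\dots,f(V_m)\big).$$
We minimize it over all functions from views to $\Delta$. The *decision* at a view $v$ is the set $\arg\max_kf_k(v)$.

**Symmetric Noise.** With probability $\eta\in(0,1-1/K)$, the label is replaced by a uniformly chosen other class. This maps $q_x$ to $u+\beta(q_x-u)$, where $\beta=1-\eta K/(K-1)$.

A loss is *robust at rate $\eta$* if, on every problem, all minimizers of the clean and noisy risks make the same decisions. A *flip* is a violation that involves no ties. That is, both minimizers are unique, each has a single top class at some view, and the two classes differ. A flip also refutes robustness in the sense of [1, 2], where the noisy minimizer must minimize the clean risk.

**The GJS Loss.** For $\mathbf p=(p^{(1)},\dots,p^{(m)})$, let $\bar p$ be the mean and $\operatorname{Var}(\mathbf p)=\frac1m\sum_j\|p^{(j)}-\bar p\|^2$. Up to a constant factor, the loss of [1] with label weight $\pi\in(0,1)$ is
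$$\mathcal L_{\rm GJS}(y,\mathbf p)=H\big(\pi e_y+(1-\pi)\bar p\big)-\frac{1-\pi}{m}\sum_{j=1}^mH(p^{(j)}),\tag{1}$$
where $H$ is Shannon entropy. We write $a=\pi/(1-\pi)$.

### 2.2 Definitions

**Gini loss.** Replace $H$ in (1) by the Gini index $1-\|p\|^2$, call the weight $\sigma$, and divide by $1-\sigma$. This gives
$$\mathcal Q_\sigma(y,\mathbf p)=\sigma\|e_y-\bar p\|^2+\operatorname{Var}(\mathbf p),\qquad 0<\sigma<1.\tag{2}$$
It is a Brier score with a squared-distance consistency term.

**Regular losses.** Let $\mathbf u=(u,\dots,u)$ and $U=\frac1K\sum_y\mathcal L(y,\cdot)$. We first require:

- **(R1)** $\mathcal L$ takes values in $(-\infty,\infty]$, is lower semicontinuous, and is smooth near $\mathbf u$. It is invariant under permuting the views and under relabeling the classes.
- **(R2)** $\mathbf u$ is the only minimizer of $U$.

Symmetry in the views costs nothing, since they are exchangeable. The symmetries force the expansions
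$$\begin{aligned}\mathcal L(y,\mathbf u+\mathbf h)&=U(\mathbf u)-\gamma\,\bar h_y+O(|\mathbf h|^2),\\ U(\mathbf u+\mathbf h)&=U(\mathbf u)+\tfrac A2\|\bar h\|^2+\tfrac B2\operatorname{Var}(\mathbf h)+O(|\mathbf h|^3)\end{aligned}\tag{3}$$
for some constants $\gamma,A,B$. Indeed, each block of the Hessian of $U$ commutes with class permutations and so is scalar on $\mathbb T$. Our last requirement is:

- **(R3)** $\gamma>0$ and $0<A<B$.

A loss satisfying (R1)–(R3) is *regular*, and its *index* is $\sigma=A/B$. An average of single-view losses has $A=B$, so $A<B$ says that disagreement between views is penalized at second order. No global convexity is assumed. For example, CE plus a Jensen-Shannon, symmetrized KL, or squared-distance consistency term is regular.

### 2.3 Consistency's Connection to Label Propagation

Let $\bar q(v)$ be the law of $Y$ given $V_1=v$, and let $P(v,v')=\Pr(V_2=v'\mid V_1=v)$.

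**Proposition 1.** *$\mathcal Q_\sigma$ is regular with index $\sigma$. Its risk has the unique minimizer*
$$g_\sigma=\kappa\sum_{n\ge0}(1-\kappa)^nP^n\bar q,\qquad\kappa=\frac{m\sigma}{m-1+\sigma}.\tag{4}$$
*Noise maps $g_\sigma$ to $u+\beta(g_\sigma-u)$, so $\mathcal Q_\sigma$ is robust at every rate.*

Equation (4) is label propagation [12] on the graph of views. Next, we show that every regular loss approaches it.

**Theorem 1.** *Fix a problem and a regular loss of index $\sigma$. For $\eta$ close to $1-1/K$, the noisy risk has a unique minimizer, and*
$$f_\eta=u+\frac{\gamma}{A}\,\beta\,(g_\sigma-u)+O(\beta^2).$$

**Proposition 2.** *GJS is regular, with index $\sigma=\dfrac{\pi}{1+(K-1)\pi}<\dfrac1K$.*

The random walk in (4) then takes $\frac{m-1}{m}(K-2+1/\pi)$ steps on average. With 100 classes and $M=3$, this is more than 49 steps for every $\pi$. In [1], the consistency term vanishes as $\pi\to1$. If the noise is raised first, that term remains strong however close $\pi$ is to one.

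### 2.4 Noise Robustness

We call $\Psi$ a *link* if it is a smooth local diffeomorphism of $\Delta$ at $u$ that fixes $u$, commutes with class permutations, and preserves the order of the coordinates.

**Theorem 2.** *For a regular loss of index $\sigma$, the following are equivalent:*

1. *It is robust at some rate $\eta\in(0,1-1/K)$.*
2. *It is robust at every such rate.*
3. *On every problem, every minimizer makes the same decisions as $g_\sigma$.*

*If they hold, there are a link $\Psi$ and constants $c\in\mathbb R$, $\lambda>0$ such that, for all $y$ and all $\mathbf p$ near $\mathbf u$,*
$$\mathcal L(y,\mathbf p)=c+\lambda\,\mathcal Q_\sigma\big(y,\Psi(p^{(1)}),\dots,\Psi(p^{(m)})\big).\tag{5}$$
*If no representation (5) exists, then at every rate there is a flip on a problem with at most $2m$ views.*

**Remark 1.** Equation (5) gives $\Psi_y(p)=\frac1K+\frac{1}{2\lambda\sigma}\big(U(p,\dots,p)-\mathcal L(y,p,\dots,p)\big)$. If $\mathcal L$ is real-analytic on the interior of $\Delta^m$, this formula extends $\Psi$, and (5) holds on the whole interior by analytic continuation.

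So the regular robust losses produce just a one-parameter family of classifiers. The number of views enters only through $\kappa$.

**Corollary 1.** *The following losses have a flip at every noise rate:*

*(a) GJS, for all $K\ge2$, $M\ge3$ and $\pi\in(0,1)$;*

*(b) every regular loss with $\mathcal L(y,p,\dots,p)=-\log p_y$.*

Part (b) says that no regular consistency term can be combined with CE. One might instead start from mean absolute error, which is robust in the sense of [2]. The resulting losses are not regular, but they also fail.

**Proposition 3.** *Let $\mathcal L(y,\mathbf p)=\frac1m\sum_j\|e_y-p^{(j)}\|_1+C(\mathbf p)$, where $C\ge0$ is continuous and vanishes exactly when all predictions agree. There is a problem with two images on which every clean minimizer classifies both correctly. For all $\eta$ close to $1-1/K$, every noisy minimizer on this problem gives both the same class.*

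## 3 Related Works

*Robust losses* have mainly been studied for one view. Ghosh et al. [2] gave the symmetry condition, which [1] extended to risk bounds for several views. Long and Servedio [6] showed that noise defeats convex potentials over linear models. Manwani and Sastry [5] showed that the squared loss is robust for such models, and Proposition 1 is the analog of their result.

*Uniqueness results* are the closest work. The unhinged loss is the only convex symmetric loss, for two classes [3] and, under natural assumptions, for many [7]. Symmetry gives robustness over every model class. We ask for much less, namely unchanged decisions over the unrestricted class. For one view, this requirement singles out no loss. In Theorem 2, the rigidity comes entirely from the coupling between views.

Splitting a loss into symmetric and label-free parts appears in [7], and expanding it at the uniform prediction appears in [7, 8]. Our use of repeated noise follows Koenigs's classical idea of iterating a map toward its attracting fixed point [16].

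*Consistency regularization* commonly uses squared distances [9, 10] or Jensen-Shannon divergence [1, 11]. Wei et al. [14] show that consistency can correct wrong pseudolabels under an expansion assumption. Our statements concern all problems and assume no expansion. The graph of views is the augmentation graph of [13], and (1) and (2) are Jensen differences in the sense of [15].

## 4 Towards a Better Understanding of GJS under Noise

Theorem 2 does not say how harmful a flip can be. Here, we answer this for GJS. Call a view *unambiguous of class $y$* if every image that can produce it has $q_x=e_y$. CE classifies such a view correctly at every noise rate.

**How much noise does GJS tolerate?** Define
$$\eta^*=1-\frac{\log(2M-3)}{\log\big(1+2(M-1)a\big)}.$$

The *erasure problem* has images $x_1,\dots,x_K$, where $x_k$ has label $k$. Image $x_1$ has probability $\delta$, and the others share the rest equally. The augmentation keeps an image with probability $\theta$, and otherwise returns a common blank view $\circ$. The unaugmented images are unambiguous, and we measure accuracy on them.

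**Theorem 3.** *Let $M\ge3$ and $\pi\in(0,1)$.*

*(a) Suppose that $0\le\eta<1-1/K$ and*
$$(\eta^*-\eta)\log(1+2ma)>\frac{\eta}{K-1}\log\big(1+2(K-1)a\big).$$
*Then, on every problem, every minimizer of the noisy GJS risk gives probability above $1/2$ to the true class of every unambiguous view. In particular, this holds for each $\eta\in[0,\eta^*)$ once $K$ is large.*

*(b) Let $\max(\eta^*,0)<\eta<1$ and $\delta\in(0,1)$. There is $\theta\in(0,1)$ such that the following holds on the erasure problem for all large $K$. Every clean GJS minimizer has accuracy $1$, and the noisy GJS minimizer has accuracy at most $\delta$.*

For $K=100$, $M=3$ and $\pi=1/2$, part (a) already covers all $\eta\le0.30$.

**Table 1: The breakdown point $\eta^*$.**

| | $M=3$ | $M=4$ | $M=5$ |
|---|---|---|---|
| $\pi=0.5$ | 0.317 | 0.173 | 0.114 |
| $\pi=0.7$ | 0.530 | 0.406 | 0.347 |
| $\pi=0.9$ | 0.696 | 0.598 | 0.546 |

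**What do more views cost?** The breakdown point is positive exactly when $\pi>(M-2)/(2M-3)$. For smaller weights, any positive noise rate can cause the collapse in (b). While $\eta^*$ is positive, it decreases with $M$, and for $\pi>1/2$ it is asymptotic to $\log a/\log M$. This agrees with the finding in [1] that $M>3$ hurts at high noise.

In contrast, $\sigma>(M-2)/(2M-3)$ gives $\kappa>1/2$. By Proposition 1, the Gini loss then classifies every unambiguous view correctly at every noise rate.

**Can the weight be retuned to undo the noise?** In [1], $\pi$ is tuned for each noise rate. This cannot restore the clean classifier in general.

**Corollary 2.** *Fix $K$, $M\ge3$, $\pi$ and $\eta\in(0,1-1/K)$. There is no $\pi'$ for which GJS with weight $\pi'$ on noisy labels makes, on every problem, the same decisions as GJS with weight $\pi$ on clean labels.*

## 5 Limitations & Future Directions

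Our results concern exact minimizers of the population risk. They do not contradict the gains reported in [1], where finite samples and training dynamics matter, and we report no experiments.

Theorem 2 needs regularity. It does not cover stop-gradient methods, or consistency terms that vanish to second order at $\mathbf u$. Its flips occur on problems with nearly uniform labels, and among regular losses we quantify the damage only for GJS. Finally, Theorem 3 is sharp as $K\to\infty$, and the exact breakdown point for fixed $K$ remains open.

## 6 Final Remarks

We started from two observations: single-view losses are robust over unrestricted models, and noise does not weaken a consistency term. Among regular losses, robustness survives the addition of consistency only for the Gini version of GJS. The Shannon version instead has a breakdown point that falls as views are added.

## A Proofs

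A *design* is a problem without its labels. We encode the labels as $\mathbf b=(b_x)$ with $b_x=q_x-u\in\mathbb T$, and write $R_{\mathbf b}$ for the risk. Noise maps $\mathbf b$ to $\beta\mathbf b$. Minimizers exist by lower semicontinuity and compactness.

For $b\in\mathbb T$, put $\mathcal L(b,\cdot)=\sum_y(1/K+b_y)\mathcal L(y,\cdot)$. Let $F(b,\mathbf p)\in\mathbb T$ be its gradient in $p^{(1)}$, which is affine in $b$. By symmetry in the views, a predictor with values near $u$ is stationary if and only if, for every $v$,
$$\sum_xw_x\mathcal A_x(v)\ \mathbb E_{V_2,\dots,V_m\sim\mathcal A_x}F\big(b_x,f(v),f(V_2),\dots,f(V_m)\big)=0.\tag{6}$$
For $\mathcal Q_\sigma$, the gradient at $\mathbf u+\mathbf z$ is $\frac2mF_0(b,\mathbf z)$, where
$$F_0(b,\mathbf z)=z^{(1)}-(1-\sigma)\bar z-\sigma b.$$
We call (6), with $F_0$ in place of $F$, the *linear equation*. For a regular loss of index $\sigma$, the expansions (3) give
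$$F(b,\mathbf u+\mathbf h)=\frac{\gamma}{m\sigma}F_0\Big(b,\frac A\gamma\mathbf h\Big)+O(|b|^2+|\mathbf h|^2).\tag{7}$$

### A.1 Consistency's Connection to Label Propagation

**Proof of Proposition 1.** Here $U=\sigma\|\bar p-u\|^2+\operatorname{Var}(\mathbf p)+\text{const}$, so $\gamma=A=2\sigma$ and $B=2$. The risk is a strictly convex quadratic. For $g=u+z$, the linear equation reads
$$g=\sigma\bar q+(1-\sigma)\Big(\frac1mg+\frac{m-1}mPg\Big),$$
that is, $g=\kappa\bar q+(1-\kappa)Pg$. Its unique solution is (4), which takes values in $\Delta$. Finally, $z_{\mathbf b}:=g_\sigma-u$ is linear in $\mathbf b$. ∎

**Lemma 1.** *Fix a regular loss and a design. There are an open ball $N$ of labels around $0$ and a neighborhood $O$ of the uniform predictor with the following properties. For $\mathbf b\in N$, the risk has a unique minimizer $f_{\mathbf b}$, and this is its only stationary point in $O$. The minimizer is smooth in $\mathbf b$, and*
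$$f_{\mathbf b}=u+\frac\gamma Az_{\mathbf b}+O(|\mathbf b|^2).$$
*For each view $v$, the map $\mathbf b\mapsto f_{\mathbf b}(v)$ is open on $N$.*

*Proof.* By (3), the Hessian of $R_0$ at the uniform predictor is at least the positive definite form $h\mapsto A\,\mathbb E\|h(V_1)\|^2$. So $R_{\mathbf b}$ is strictly convex on an open ball $O$ for all small $\mathbf b$.

Each event $V_1=\dots=V_m=v$ has positive probability. Hence (R2) and lower semicontinuity give $R_0\ge R_0(u)+c$ outside $O$, for some $c>0$. Let $\epsilon=K\max_{x,y}|b_{x,y}|<1$. Then $q_x\ge(1-\epsilon)u$ coordinatewise, so
$$R_{\mathbf b}\ge(1-\epsilon)R_0+\epsilon\inf\mathcal L,$$
and $\inf\mathcal L$ is finite. Also $R_{\mathbf b}(u)=R_0(u)$. For small $\mathbf b$, all minimizers therefore lie in $O$, which gives uniqueness.

The implicit function theorem and (7) give smoothness and the expansion. If every $b_x$ equals $b$, then $z_{\mathbf b}(v)=b$. So $\mathbf b\mapsto f_{\mathbf b}(v)$ has a surjective derivative at $0$, and it is a submersion after shrinking $N$. ∎

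**Proof of Theorem 1.** Apply Lemma 1 to $\beta\mathbf b$. ∎

**Proof of Proposition 2.** Expanding (1) gives the decomposition of [1]:
$$\mathcal L_{\rm GJS}(y,\mathbf p)=\ell(\bar p_y)+(1-\pi)C(\mathbf p),\qquad C(\mathbf p)=\frac1m\sum_jD_{\rm KL}(p^{(j)}\|\bar p).\tag{8}$$
Here $\ell$ is continuous on $[0,1]$, $\ell(1)=0$, and
$$\ell'(s)=-(1-\pi)\log\Big(1+\frac as\Big),\qquad \ell''(s)=\frac{(1-\pi)a}{s(s+a)}.$$
Condition (R1) is clear. By strict convexity of $\ell$, we have $U\ge\ell(1/K)$, with equality only if $\bar p=u$ and $C=0$. This is (R2). Finally,
$$\gamma=-\ell'(1/K)>0,\qquad A=\frac{\ell''(1/K)}K=\frac{(1-\pi)Ka}{1+Ka},\qquad B=(1-\pi)K.$$
So $\sigma=a/(1+Ka)$, which is the stated value. ∎

### A.2 Noise Robustness

**Lemma 2.** *Suppose a regular loss has no flip at rate $\eta$ on a given design. If $\mathbf b\in N$ and $f_{\mathbf b}(v)=u$, then $z_{\mathbf b}(v)=0$.*

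*Proof.* Suppose $f_{\beta\mathbf b}(v)\ne u$, and choose a class $l$ that is not a top class of this vector. By openness, there is a nonempty open set of labels $\mathbf b'$, arbitrarily near $\mathbf b$, for which $l$ is the single top class of $f_{\mathbf b'}(v)$. By continuity, $l$ is still not a top class of $f_{\beta\mathbf b'}(v)$. By openness again, we can choose $\mathbf b'$ in this set so that $f_{\beta\mathbf b'}(v)$ has no ties. This is a flip.

Hence $f_{\beta\mathbf b}(v)=u$. By induction, $f_{\beta^n\mathbf b}(v)=u$ for all $n$. Divide the expansion in Lemma 1 by $\beta^n$ and let $n\to\infty$. ∎

For $1\le n\le m$, *design $n$* has views $v_1,\dots,v_n,o_1,\dots,o_n$ and $2n+1$ equally likely images:

- for each $i$, an *anchor*, which always produces $v_i$;
- for each $i$, a *probe*, which produces $v_i$ or $o_i$ with equal probability;
- one *mixer*, which produces a uniformly random view among $v_1,\dots,v_n$.

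**Lemma 3.** *If a regular loss has no flip at rate $\eta$ on designs $1,\dots,m$, then it has a representation (5).*

*Proof.* There are finitely many designs, so all neighborhoods below can be chosen in common.

*Step 1: Prescribing the minimizer.* Take any $p^{(1)},\dots,p^{(n)}$ near $u$ and any small mixer label $b$. We choose the other labels so that the predictor
$$f(v_i)=p^{(i)},\qquad f(o_i)=u$$
is stationary.

Let $d$ be the label of the $i$-th probe, and write $p=p^{(i)}$. Equation (6) at $o_i$ says that $\mathbb E F(d,u,P_2,\dots,P_m)=0$, where the $P_j$ are independent and uniform on $\{u,p\}$. This equation is affine in $d$. By (7), its linear part is close to $-\frac\gamma mI$. So it has a unique solution $d=\tau(p)$. The map $\tau$ is smooth, does not depend on $n$ or $i$, and commutes with class permutations by uniqueness. Define
$$\Phi(p)=-\frac{2m\sigma}{(m-1)(1-\sigma)}\,\tau(p).$$
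By (7), $\Phi(u+h)=\frac A\gamma h+O(|h|^2)$. In particular, $\Phi$ is a local diffeomorphism with $\Phi(u)=0$.

Next, define the linear map $\Lambda(p)$ on $\mathbb T$ by
$$F(c,p,\dots,p)=F(0,p,\dots,p)-\sigma\Lambda(p)c.$$
We have $\Lambda(u)=\frac\gamma{m\sigma}I$, so $\Lambda$ is invertible near $u$. Thus (6) at $v_i$ can be solved for the label $c_i$ of the $i$-th anchor.

All these labels tend to $0$ as $b\to0$ and all $p^{(i)}\to u$. By Lemma 1, $f$ is the minimizer for these labels.

*Step 2: Comparing with the linear equation.* Let $z$ solve the linear equation for the same labels. Lemma 2 gives $z(o_i)=0$. The linear equation at $o_i$ then reads
$$(1-\sigma)\frac{m-1}{2m}\,z(v_i)+\sigma\tau(p^{(i)})=0.$$
So $z(v_i)=\Phi(p^{(i)})$, and therefore $z=\Phi\circ f$ at every view.

Define the discrepancy
$$D(b,\mathbf p)=F(b,\mathbf p)-\Lambda(p^{(1)})\,F_0\big(b,\Phi(p^{(1)}),\dots,\Phi(p^{(m)})\big).$$
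Take (6) at $v_1$ and subtract $\Lambda(p^{(1)})$ times the linear equation at $v_1$. The result is (6) with $D$ in place of $F$. By the definition of $\Lambda$, its anchor term does not depend on $c_1$. Its anchor and probe terms therefore depend only on $p^{(1)}$. Hence there is a function $\Xi$, the same for all $n$ and $b$, such that
$$n^{-m}\sum_{j_2,\dots,j_m=1}^nD\big(b,p^{(1)},p^{(j_2)},\dots,p^{(j_m)}\big)=\Xi(p^{(1)}).\tag{9}$$

*Step 3: The discrepancy vanishes.* Setting all $p^{(i)}=p$ in (9) gives $D(b,p,\dots,p)=n\,\Xi(p)$. This holds for both $n=1$ and $n=2$, so $\Xi=0$.

Now fix $p^{(1)},\dots,p^{(m)}$. For each $S\subseteq\{2,\dots,m\}$, equation (9) with $n=|S|+1$ shows that the sum of $D$ over $j_2,\dots,j_m\in\{1\}\cup S$ is zero. Add these identities with signs $(-1)^{m-1-|S|}$. By inclusion-exclusion, only the tuples that use every element of $\{2,\dots,m\}$ remain, and these are its permutations. Since $D$ is symmetric in its last $m-1$ arguments, we get $(m-1)!\,D(b,\mathbf p)=0$.

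*Step 4: Integration.* Write $\tilde{\mathcal L}$ for the loss in the coordinates $z^{(j)}=\Phi(p^{(j)})$, with each $z^{(j)}$ in a small ball around $0$. By Step 3 and the chain rule,
$$\nabla_{z^{(1)}}\tilde{\mathcal L}(b,\mathbf z)=\tilde\Lambda(z^{(1)})F_0(b,\mathbf z),$$
where $\tilde\Lambda$ is a smooth matrix function with $\tilde\Lambda(0)=\frac{\gamma^2}{m\sigma A}I$.

Differentiating in $z^{(2)}$ gives the Hessian block $-\frac{1-\sigma}m\tilde\Lambda(z^{(1)})$. By symmetry in the views, the opposite block is $-\frac{1-\sigma}m\tilde\Lambda(z^{(2)})$. These blocks are transposes of each other for all $z^{(1)},z^{(2)}$, and $\sigma<1$. So $\tilde\Lambda$ is constant.

With $\lambda=\gamma^2/(2\sigma A)$, the difference $\tilde{\mathcal L}(b,\mathbf z)-\lambda\mathcal Q_\sigma(b,\mathbf u+\mathbf z)$ therefore has zero gradient in every $z^{(j)}$. This holds for small $b$. The gradient is affine in $b$, so it also holds for $b=e_y-u$. The resulting constant does not depend on $y$, by symmetry at $\mathbf u$. This is (5) with $\Psi=u+\Phi$.

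Finally, $\Psi_k-\Psi_l$ vanishes where $p_k=p_l$, because $\Psi$ commutes with permutations. Near $u$, it strictly increases in the direction $e_k-e_l$. So $\Psi$ preserves the order of the coordinates and is a link. ∎

**Proof of Theorem 2.** The last claim is the contrapositive of Lemma 3. Statement 3 implies statement 2 by Proposition 1, and statement 2 implies statement 1.

Assume statement 1. There are no flips at that rate, so (5) holds. Take any problem, with labels $\mathbf b$. For large $n$, the minimizer $f_{\beta^n\mathbf b}$ is stationary and takes values where (5) holds. So $\Psi\circ f_{\beta^n\mathbf b}-u$ solves the linear equation and equals $\beta^nz_{\mathbf b}$. Since $\Psi$ preserves order, $f_{\beta^n\mathbf b}$ makes the same decisions as $g_\sigma$.

Now apply robustness to the problems with labels $\mathbf b,\beta\mathbf b,\dots,\beta^{n-1}\mathbf b$. It follows that every minimizer for $\mathbf b$ makes these decisions too. ∎

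**Proof of Corollary 1.** It suffices to rule out (5).

(a) Under (5), $\mathcal L(1,\mathbf p)-\mathcal L(2,\mathbf p)$ is a sum of functions of single views. For GJS, it equals $\ell(\bar p_1)-\ell(\bar p_2)$. Its mixed derivative in the first two views, both along $e_1-e_2$, is $m^{-2}\big(\ell''(\bar p_1)-\ell''(\bar p_2)\big)$. This is nonzero whenever $\bar p_1\ne\bar p_2$, since $\ell''$ is strictly decreasing.

(b) Setting all predictions equal in (5) would give
$$\sum_y\exp\big(-c-\lambda\sigma\|e_y-z\|^2\big)=1$$
for $z$ in an open subset of $u+\mathbb T$. The left side is analytic on $u+\mathbb T$ and tends to zero at infinity, which is a contradiction. ∎

**Proof of Proposition 3.** Take two images with labels 1 and 2 and probabilities $2/3$ and $1/3$. Keep each with probability $\theta$, and otherwise return a common blank view. A predictor with $f(x_k)=e_k$ has clean risk $O(1-\theta)$. So, for $\theta$ close to one, every clean minimizer classifies both images correctly. Fix such a $\theta<1$.

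Let $R_1$ be the clean risk of the absolute-error term. Since $\sum_y\|e_y-p\|_1$ is constant, the noisy risk is $\beta R_1+\mathbb EC$ plus a constant. Comparing a minimizer $f_\eta$ with the constant predictor $e_1$ gives
$$\beta R_1(f_\eta)+\mathbb EC\le\beta R_1(e_1).$$
As $\beta\to0$, every limit point of the minimizers has $\mathbb EC=0$. It is therefore constant, because the blank view connects the two images. It also satisfies $R_1\le R_1(e_1)$, and the only such constant is $e_1$. ∎

### A.3 The Breakdown Point of GJS

For $r\in(0,1]$, define
$$\psi_\eta(r)=(1-\eta)\log(r+2a)+\eta\log r-\log(2-r).$$
This function is increasing in $r$ and strictly decreasing in $\eta$. Moreover,
$$\psi_\eta(1/m)=(\eta^*-\eta)\log(1+2ma).$$
Put $\epsilon_K=\frac\eta{K-1}\log(1+2(K-1)a)$.

**Lemma 4.** *Let $v$ be unambiguous of class $y$, and let $r$ be the fraction of $V_1,\dots,V_m$ equal to $v$. If $\mathbb E[\psi_\eta(r)\mid V_1=v]>\epsilon_K$, then every minimizer of the noisy GJS risk has $f_y(v)>1/2$. This includes the case $\eta=0$.*

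*Proof.* Fix the predictions at all other views. Write $f(v)=te_y+(1-t)\nu$, where $\nu$ is a fixed distribution on the other classes. Let $\rho=\eta/(K-1)$ and $\varphi_\alpha(s)=s^{1-\alpha}(s+a)^\alpha$. For $\alpha\in[0,1]$, this function is increasing and concave.

By (8), for $0<t<1$, the derivative of the noisy risk in $t$ is $-(1-\pi)\Pr(V_1=v)$ times
$$\mathbb E\left[\log\frac{\varphi_{1-\eta}(\bar p_y)}t-\sum_{j:\nu_j>0}\nu_j\log\frac{\varphi_\rho(\bar p_j)}{(1-t)\nu_j}\ \middle|\ V_1=v\right].\tag{10}$$
Let $t\le1/2$. Since $\bar p_y\ge rt$, the first term is at least $\log r+(1-\eta)\log(1+2a/r)$.

For the sum, use concavity of the logarithm, then concavity of $\varphi_\rho$ and $\sum_{j\ne y}\bar p_j\le1-rt$. The sum is at most
$$\log\frac{(K-1)\,\varphi_\rho\big(\frac{1-rt}{K-1}\big)}{1-t}=\log\frac{1-rt}{1-t}+\rho\log\Big(1+\frac{(K-1)a}{1-rt}\Big)\le\log(2-r)+\epsilon_K.$$
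Thus (10) is at least $\mathbb E[\psi_\eta(r)\mid V_1=v]-\epsilon_K>0$. The risk is continuous in $t$ and has negative derivative on $(0,1/2]$, so no minimizer has $t\le1/2$. ∎

**Proof of Theorem 3(a).** Given $V_1=v$, we have $r\ge1/m$. Apply Lemma 4 and the monotonicity of $\psi_\eta$. ∎

**Proof of Theorem 3(b).**

*Step 1: Choosing $\theta$.* Let $\Gamma_\eta(\theta)=\mathbb E\psi_\eta(r)$, where $r=(1+\mathrm{Bin}(m-1,\theta))/m$. Since $\eta^*<\eta<1$, we have $\Gamma_\eta(0)<0<\Gamma_\eta(1)$. At the first zero of $\Gamma_\eta$, the function $\Gamma_0$ is positive, because $\eta>0$. Taking $\theta$ slightly below this zero gives
$$\Gamma_\eta(\theta)<0<\Gamma_0(\theta).$$
By Lemma 4 with no noise, every clean minimizer classifies all images correctly, for every $K$.

*Step 2: The noisy risk for large $K$.* By (8), the expected noisy loss for an image of class $y$ is
$$(1-\eta)\ell(\bar p_y)+\frac\eta{K-1}\sum_{j\ne y}\ell(\bar p_j)+(1-\pi)C(\mathbf p).$$
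The function $\ell$ is convex and decreasing. So the middle term lies between $\eta\,\ell(1/(K-1))$ and $\eta\,\ell(0)$.

Let $\Omega_y(p,s)$ be the expectation of the other two terms when each prediction is independently $p$ with probability $\theta$, and $s$ otherwise. As $K\to\infty$, uniformly in $f$, the noisy risk equals
$$\eta\,\ell(0)+\sum_kw_{x_k}\Omega_k\big(f(x_k),f(\circ)\big)+o(1).$$

Put $\omega(t)=\Omega_2\big(te_2+(1-t)e_1,\,e_1\big)$. This function does not depend on $K$, and it is convex because $\ell$ and $C$ are. Differentiating as in (10), with $\nu=e_1$ and $\rho=0$, gives
$$\omega'(1/2)=-\theta(1-\pi)\Gamma_\eta(\theta)>0.$$
So all minimizers of $\omega$ lie in $[0,1/2)$. Let $t^*$ be one of them. Consider the predictor with $f(\circ)=f(x_1)=e_1$ and $f(x_k)=t^*e_k+(1-t^*)e_1$ for $k\ge2$. For this predictor, the sum over $k$ above equals $(1-\delta)\min\omega$.

*Step 3: Identifying the minimizer.* The noisy risk is convex. The events where all views coincide contribute a strictly convex term at each view, since every noisy label has positive probability. So the minimizer $f$ is unique, and hence invariant under relabeling the classes $2,\dots,K$ together with their images. In particular, the terms with $k\ge2$ are equal, and $f_2(\circ)\le1/(K-1)$.

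Merge the classes $3,\dots,K$ into one. By the log-sum inequality, merging classes does not increase $C$. Let $(p,s)$ be any limit point, as $K\to\infty$, of the merged vectors $f(x_2)$ and $f(\circ)$. Then $s_2=0$. For $x_1$, keep only the event that all views are blank. Comparison with the predictor of Step 2 yields
$$\delta(1-\eta)(1-\theta)^m\ell(s_1)+(1-\delta)\,\Omega_2(p,s)\le(1-\delta)\min\omega.$$
Merging classes 1 and 3 gives $\Omega_2(p,s)\ge\omega(p_2)$. Therefore:

- $\ell(s_1)=0$, so $s=e_1$;
- $p_2$ minimizes $\omega$, so $p_2<1/2$;
- merging classes 1 and 3 leaves $C(p,e_1,\dots,e_1)$ unchanged, since this configuration has positive probability.

In the last item, equality in the log-sum inequality forces $p_3=0$. Thus every limit point has $p_1>1/2$. For all large $K$, the minimizer therefore assigns class 1 to $x_2$, and by symmetry to every $x_k$ with $k\ge2$. Its accuracy is at most $\delta$. ∎

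**Proof of Corollary 2.** Suppose such a $\pi'$ exists, and let $\sigma,\sigma'$ be the indices of the two losses. Apply the assumption to labels $t\mathbf b$ and let $t\to0$. By Lemma 1, $g_\sigma$ and $g_{\sigma'}$ make the same decision wherever neither has a tie.

Take small $c,c'>0$ and two images. The first always produces $v$ and has $b_x=-c(e_1-e_2)$. The second produces $v$ or $o$ with equal probability and has $b_x=c'(e_1-e_2)$. As the probability of the second image tends to zero, (4) shows that $g_\sigma(o)-u$ tends to a positive multiple of
$$\big(2\kappa c'-(1-\kappa)c\big)(e_1-e_2).$$
If $\kappa\ne\kappa'$, a suitable ratio $c'/c$ gives opposite signs for the two losses, which is impossible. So $\kappa=\kappa'$. Since $\kappa$ is strictly increasing in $\pi$, we get $\pi'=\pi$. This contradicts Corollary 1(a). ∎
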